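# Singular values, Lyapunov exponents and entropy of networks of truncated random unitary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of independent Haar-distributed unitary or orthogonal gates, each acting on its own subset of at least $N$ modes, interspersed with prescribed truncations or attenuations. We prove that the generating function $\sum_j\ln[1+(e^\lambda-1)\sigma_j^2]$ of the singular values is given by a convex flow problem on the network, up to a rescaling of $\lambda$ by $1\pm\epsilon$ and deviations with exponential tails. The error $\epsilon$ vanishes for $N\to\infty$, uniformly in the number of gates, in their arrangement, and in $\lambda$. This gives the large-$N$ Lyapunov spectrum of any periodic network. For uniformly connected networks with boundedly many gates of comparable size per layer, the von Neumann entropy is $\ln\xi+1-\gamma_{\rm Euler}+o(1)$ whenever an explicit one-particle quantity $\xi$ satisfies $1\ll\xi\ll N$. The proofs enclose the log-determinant between a fermionic and a bosonic average.

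## I. Introduction

A random unitary matrix followed by a projection models one step of a monitored quantum evolution with a prescribed measurement record [1–4]. Beenakker [1] studied $L$ such steps, each removing $\delta N$ out of $N$ dimensions, at fixed $\tau=L\delta N/N$. He matched the singular-value moments to an Erlang function, a formula since proved by Lee [5] for $\delta N=1$, and found an entropy that approaches $\ln(N/\tau)+1-\gamma_{\rm Euler}$ at large $\tau$. The same logarithm appears in other models [2–4] and is expected to be universal for $1\ll\tau\ll N$.

Exact results on long products [6–9] rely on isotropy: every factor mixes all modes, so the singular values evolve by themselves. This is lost once the system has a geometry. A fixed network of large gates can be treated by saddle-point methods [10,11], but these do not control a growing number of gates or exponentially small singular values. For noisy lattice fermions in the diffusive limit, typical transport and entanglement have been related to the classical exclusion process [12,13].

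Here we treat any arrangement of large gates, at any depth. Theorem 1 reduces the singular-value problem to a convex flow problem, with an error that does not accumulate along the product. We may therefore send the length to infinity first, which gives the Lyapunov spectrum (Theorem 2). The same estimates prove the logarithmic entropy law for a class of networks that includes the model of Ref. [1], in the whole window $1\ll\tau\ll N$ (Theorem 3).

Several ingredients are known. The flow cost is a discrete form of the action of macroscopic fluctuation theory [14]. Replacing Haar matrices by permutations in an average determinant underlies finite free convolution [15]. The average inverse determinant follows the Kipnis–Marchioro–Presutti dynamics [16] in its hidden-temperature form [17]; see Ref. [18] for one and two bosons. Our main step is to use the two averages as upper and lower bounds, and to show, gate by gate, that they nearly coincide.

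The network and the main theorem are stated in Sec. II. Sections III–V contain the proof. We apply the result to the singular value density in Sec. VI and to the entropy in Sec. VII.

## II. Random contraction networks

### A. Formulation as a matrix product

A *network* on $M$ modes is a finite sequence of operations of two kinds.

* A *gate* on $S\subseteq\{1,\dots,M\}$ applies a Haar-distributed matrix to the modes in $S$ and the identity to the others. The gates are independent, and either all unitary ($\alpha=1$) or all orthogonal ($\alpha=1/2$).
* An *attenuator* multiplies one mode $i$ by $\sqrt t$, with $0\le t\le1$. A truncation has $t=0$.

Let $C$ be the ordered product. The eigenvalues $T_1\ge T_2\ge\cdots$ of $T=CC^\dagger$ are the squared singular values. We set $\bar T=\mathbb E\operatorname{Tr}T$ and study
$$\Phi(\lambda)=\ln\det[1+(e^\lambda-1)T]-\lambda\bar T,\qquad\lambda\in\mathbb R.\tag{2.1}$$
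Large positive $\lambda$ probes eigenvalues of order $e^{-\lambda}$.

The network has *width* $W$ if the modes leaving each gate can be divided into bundles of at least $W$ modes, such that the modes of a bundle meet identical attenuators and then enter the same gate (or no further gate).

### B. Formulation as a flow problem

Write $H$ for the binary entropy and $D(\cdot\|\cdot)$ for the binary relative entropy, with natural logarithms. A *flow* assigns a vector $f\in[0,1]^M$ to every stage of the network, starting from $f_i=1$.

* A gate on $d$ modes may redistribute their values, preserving the sum $m$. With $n=m/d$ and outgoing values $f_i$, the cost is
$$\kappa(f)=\sum_{i\in S}D(f_i\|n)=dH(n)-\sum_{i\in S}H(f_i).\tag{2.2}$$
* An attenuator may lower $f_i$ to any $f_i'\in[0,f_i]$, at cost $f_iD(f_i'/f_i\|t)$.

The total cost $K(f)$ is nonnegative, convex and lower semicontinuous. With $|f|$ the sum of the final values, define
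$$\mathcal F(\lambda)=\max_f\bigl[\lambda(|f|-\bar T)-K(f)\bigr].\tag{2.3}$$
The diagonal of $\mathbb ET$, taken at every stage, is a flow $f^0$. It is uniform after each gate and has $K(f^0)=0$ and $|f^0|=\bar T$. Hence $\mathcal F$ is convex and nonnegative, with $\mathcal F(0)=0$.

### C. Main result

**Theorem 1.** *There is an absolute constant $A$ with the following property. Take any network whose gates have at least $N\ge3$ modes, and any real $\lambda$. Let $\epsilon\le1$ be one of*
$$\text{(a) }\ \frac{Ae^{2|\lambda|}}{N},\qquad\text{(b) }\ \frac{A\ln\ln N}{\ln N},\qquad\text{(c) }\ \frac{A\ln W}{W},$$
*where (c) requires width $W\ge2$. Then*
$$\mathbb E\,e^{\Phi(\lambda)}\le e^{\mathcal F((1+\epsilon)\lambda)},\qquad\mathbb E\,e^{-\alpha\Phi(\lambda)}\le e^{-\alpha\mathcal F((1-\epsilon)\lambda)}.\tag{2.4}$$

Jensen's inequality gives
$$\mathcal F((1-\epsilon)\lambda)\le\mathbb E\,\Phi(\lambda)\le\ln\mathbb E\,e^{\Phi(\lambda)}\le\mathcal F((1+\epsilon)\lambda).\tag{2.5}$$
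By Markov's inequality, a single realization of $\Phi(\lambda)$ lies more than $s$ outside these bounds with probability at most $2e^{-s/2}$. We show in Sec. VI B that rate (b) is optimal up to the factor $\ln\ln N$.

## III. Recursion relations

### A. Average determinant

Put a classical particle on every mode. Let a gate permute the contents of $S$ uniformly at random, and let an attenuator remove the particle on its mode, if there is one, with probability $1-t$. Denote the occupation numbers by $\eta_i$ and the final number of particles by $X$. At every stage, and for every set $I$ of modes,
$$\mathbb E\det T_{II}=\mathbb P(\eta_i=1\text{ for all }i\in I).\tag{3.1}$$

Both sides start at 1, and both are multiplied by $t$ at an attenuator on a mode of $I$. For a gate $u$, use exterior powers to write $\det(uTu^\dagger)_{II}=\langle I|\Lambda u\,\Lambda T\,\Lambda u^\dagger|I\rangle$. The average of $\Lambda u^\dagger|I\rangle\langle I|\Lambda u$ has unit trace. It is supported on the span of the $|J\rangle$ with $J$ obtained from $I$ by permuting $S$, and it commutes with sign changes and permutations within $S$. It is therefore the uniform mixture of these $|J\rangle\langle J|$. So both sides of (3.1) are replaced by their average over $J$.

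Expansion of the determinant in principal minors now gives
$$\mathbb E\,e^{\Phi(\lambda)}=\mathbb E\,e^{\lambda(X-\bar T)}.\tag{3.2}$$

### B. Average inverse determinant

Let $C_k$ be the product of the first $k$ operations. For a positive diagonal matrix $w$ define
$$Z_k(w)=\det[1+C_k^\dagger(w-1)C_k],\qquad Z_0(w)=\prod_iw_i.$$
The matrix in brackets is positive definite because $C_k$ is a contraction.

If operation $k$ is an attenuator, then $Z_k(w)=Z_{k-1}(w')$, where $w_i$ is replaced by $w_i'=1-t+tw_i$. If it is a gate, then
$$\mathbb EZ_k(w)^{-\alpha}=\mathbb EZ_{k-1}(w')^{-\alpha},\qquad w_i'=q\cdot w\equiv\sum_{j\in S}q_jw_j\quad(i\in S),\tag{3.3}$$
with $q$ an independent Dirichlet$(\alpha,\dots,\alpha)$ vector and the other $w_i$ unchanged.

To see this, write $Z_k^{-\alpha}$ as a normalized integral of $\exp[-|\phi|^2-\langle C_k\phi,(w-1)C_k\phi\rangle]$ over complex or real vectors $\phi$. The gate turns the $S$-component of $C_{k-1}\phi$ in a uniformly random direction. The squared moduli of the coordinates of that direction form $q$.

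## IV. Single-gate inequalities

Fix $f\in[0,1]^d$, with $m$, $n$, $\kappa$ as in (2.2), and put
$$v=\sum_if_i(1-f_i),\qquad v_0=dn(1-n),\qquad\chi=1-\frac v{v_0}=\frac1{v_0}\sum_i(f_i-n)^2.$$
We set $\chi=0$ if $n$ is 0 or 1. Lemmas 1 and 2 bound the bosonic and fermionic corrections to $\kappa$ in terms of $\chi$. Lemma 3 shows that $\chi\ll\kappa$ for a large gate.

**Lemma 1.** *For all positive $w_1,\dots,w_d$,*
$$\mathbb E\,(q\cdot w)^{-\alpha m}\le\frac{e^{\alpha\kappa}}{1-\chi}\prod_iw_i^{-\alpha f_i}.\tag{4.1}$$

*Proof.* Assume $v>0$. The cases $m=0,d$ follow by continuity from uniform $f$, and in the remaining cases $\chi=1$. Representing $q$ by normalized Gamma variables, we have
$$\prod_iw_i^{\alpha f_i}\;\mathbb E\,(q\cdot w)^{-\alpha m}=\frac1{B(\alpha m,\alpha d-\alpha m)}\int_0^\infty\frac{ds}s\prod_i\left[\frac{(sw_i)^{f_i}}{1+sw_i}\right]^\alpha,\tag{4.2}$$
with $B$ the Beta function.

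Factors with $f_i\in\{0,1\}$ are at most 1 and can be dropped. To the others we apply Hölder's inequality with weights $\mu_i=f_i(1-f_i)/v$. This removes the dependence on $w$ and bounds the integral by
$$\prod_iB(a_i,b_i)^{\mu_i},\qquad a_i=\frac{\alpha v}{1-f_i},\quad b_i=\frac{\alpha v}{f_i}.$$

Integration of Binet's formula for the digamma function gives
$$\ln\Gamma(1+x)-x\ln x+x=\int_0^\infty(1-e^{-xs})\nu(s)\,ds,\qquad\nu(s)=\frac1s\left(\frac1s-\frac1{e^s-1}\right)>0.$$
Consequently
$$\ln B(a,b)=\ln\frac{a+b}{ab}-(a+b)H\!\left(\frac a{a+b}\right)+Y(a,b),$$
$$Y(a,b)=\int_0^\infty(1-e^{-as})(1-e^{-bs})\nu(s)\,ds.$$
Since $a_ib_i/(a_i+b_i)=\alpha v$ and $\mu_i(a_i+b_i)=\alpha$, the logarithm of (4.2) is at most
$$\ln\frac{v_0}v+\alpha\kappa+\sum_i\mu_iY(a_i,b_i)-Y(\alpha m,\alpha d-\alpha m).\tag{4.3}$$

Now $a_i$ increases with $f_i$ while $b_i$ decreases. Moreover $\sum\mu_ia_i\le\alpha m$ and $\sum\mu_ib_i\le\alpha(d-m)$. Chebyshev's sum inequality, followed by Jensen's inequality, yields
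$$\sum_i\mu_i(1-e^{-a_is})(1-e^{-b_is})\le(1-e^{-\alpha ms})(1-e^{-\alpha(d-m)s}).$$
The terms with $Y$ in (4.3) therefore have a nonpositive sum. ∎

**Lemma 2.** *Let $m$ be an integer. Let $P_f$ be the probability that independent Bernoulli variables with means $f_i$ sum to $m$, and $P_n$ the same probability when all means equal $n$. For an absolute constant $A_0$,*
$$\ln\frac{P_f}{P_n}\le A_0\ln\frac{1+v_0}{1+v}.\tag{4.4}$$

*Proof.* Choose $f_1>n>f_2$ and move them together at fixed sum until one equals $n$. Fewer than $d$ such moves make $f$ uniform. During a move,
$$dv=2\,d(f_1f_2)\ge0,\qquad dP_f=[Q(m)-2Q(m-1)+Q(m-2)]\,d(f_1f_2),$$
where $Q$ is the distribution of the sum of the other variables. Its variance $v'$ is at least $v-\frac12$. Fourier inversion bounds the modulus of the bracket by
$$\frac1{2\pi}\int_{-\pi}^\pi4\sin^2(\theta/2)\,e^{-2v'\sin^2(\theta/2)}\,d\theta=O\bigl((1+v)^{-3/2}\bigr).$$

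When the mean of a sum of independent Bernoulli variables is an integer, it is the most probable value [19]. Chebyshev's inequality then gives $1/P_f=O((1+v)^{1/2})$. Thus $|d\ln P_f/dv|\le A_0/(1+v)$, which integrates to (4.4). ∎

**Lemma 3.**

*(a) If $f_i\le e^{|\lambda|}f_j$ and $1-f_i\le e^{|\lambda|}(1-f_j)$ for all $i,j$, then $-\ln(1-\chi)\le2e^{2|\lambda|}\kappa/d$.*

*(b) For every $f$, $\kappa\ge(\ln d-1)\chi$.*

*(c) If every value $f_i$ occurs at least $W$ times, then $\kappa\ge W\chi/2$.*

*Proof.* With $\psi(x)=x\ln x-x+1$,
$$D(f_i\|n)=n\,\psi\!\left(\frac{f_i}n\right)+(1-n)\,\psi\!\left(\frac{1-f_i}{1-n}\right).$$
The function $\psi(x)/(x-1)^2=\int_0^1(1-s)(1-s+sx)^{-1}ds$ is decreasing. If all arguments of $\psi$ are at most $R\ge1$, it follows that
$$\kappa\ge\frac{\psi(R)}{(R-1)^2}\,\chi d\ge\frac{\chi d}R\max\{\tfrac12,\ln R-1\}.$$
Take $R=e^{|\lambda|}$, $d$ and $d/W$ in the three cases. In case (a) we also have $v\ge e^{-|\lambda|}v_0$, so $-\ln(1-\chi)\le\chi/(1-\chi)\le e^{|\lambda|}\chi$. ∎

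## V. Proof of Theorem 1

In cases (b) and (c) we put $\omega=\ln N-1$ and $\omega=W/2$, respectively. For large $A$, the condition $\epsilon\le1$ forces $\omega$ to be large, and $\epsilon$ exceeds any prescribed multiple of $\omega^{-1}\ln\omega$.

### A. Lower bound

Fix a flow $f$. Let $f^{(k)}$ be its values after $k$ operations and $K_k$ the cost incurred so far. We claim that for all positive $w$,
$$\mathbb EZ_k(w)^{-\alpha}\le e^{\alpha K_k}\prod_iw_i^{-\alpha f_i^{(k)}}\prod_{\text{gates }g\le k}(1-\chi_g)^{-1}.$$
This holds for $k=0$. At a gate, the induction step is (3.3) followed by Lemma 1. At an attenuator it is the Gibbs inequality
$$f_i\ln(1-t+tw_i)\ge f_i'\ln w_i-f_iD(f_i'/f_i\|t).$$
Taking $w_i=e^\lambda$ at the end, we obtain for every flow, and for gates of any size,
$$\mathbb E\det[1+(e^\lambda-1)T]^{-\alpha}\le e^{-\alpha[\lambda|f|-K(f)]}\prod_g(1-\chi_g)^{-1}.\tag{5.1}$$

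*Cases (b) and (c).* Let $f$ maximize (2.3) at $(1-\epsilon)\lambda$. In case (c), convexity allows us to take $f$ constant on bundles. Lemma 3 then gives $\chi\le\kappa/\omega$ at every gate.

We apply (5.1) to $f^\epsilon=(1-\epsilon)f+\epsilon f^0$. This flow satisfies $|f^\epsilon|-\bar T=(1-\epsilon)(|f|-\bar T)$ and $K(f^\epsilon)\le(1-\epsilon)K(f)$. Concavity of $n(1-n)$ gives $\chi(f^\epsilon)\le(1-\epsilon)\chi(f)$ at each gate, so
$$-\ln[1-\chi(f^\epsilon)]\le\chi(f)\ln(1/\epsilon)\le\omega^{-1}\kappa(f)\ln(1/\epsilon)\le\alpha\epsilon\,\kappa(f).$$
The last product in (5.1) is thus at most $e^{\alpha\epsilon K(f)}$. This proves the second inequality in (2.4).

*Case (a).* The recursions of Sec. III B keep all $w_i$ between 1 and $e^\lambda$, so only such $w$ are needed in the induction. At fixed $m$, the expression $\sum f_i\ln w_i-(1+\epsilon)\kappa(f)$ is maximal at the vector $p$ with $p_i/(1-p_i)\propto w_i^{1/(1+\epsilon)}$. This vector satisfies the hypothesis of Lemma 3(a). Applying Lemma 1 to $p$ therefore gives, for every $f$ with sum $m$,
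$$\mathbb E\,(q\cdot w)^{-\alpha m}\le e^{\alpha(1+\epsilon)\kappa(f)}\prod_iw_i^{-\alpha f_i}.$$
The same induction now yields
$$-\alpha^{-1}\ln\mathbb E\,e^{-\alpha\Phi}\ge(1+\epsilon)\mathcal F\bigl(\lambda/(1+\epsilon)\bigr)\ge\mathcal F((1-\epsilon)\lambda).$$

### B. Upper bound

Let $\tilde{\mathbb P}$ be the law of the particle histories of Sec. III A, reweighted by $e^{\lambda X}$. Its mean occupations $f=\tilde{\mathbb E}\eta$ form a flow. By (3.2),
$$\ln\mathbb E\,e^\Phi=\lambda(|f|-\bar T)-\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P).\tag{5.2}$$
We decompose the relative entropy KL over the operations by the chain rule.

Consider a gate, conditioned on the earlier history, with $m$ particles entering. Let $p$ be the vector of conditional mean occupations of its outputs. Comparison with independent Bernoulli variables of means $p_i$, conditioned on their sum, shows that the output entropy is at most $\sum H(p_i)+\ln P_p$. Since $\ln\binom dm=dH(n)+\ln P_n$, the conditional relative entropy is at least
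$$\kappa(p)-\ln(P_p/P_n).$$

We claim that this is at least $(1-\epsilon/2)\kappa(p)$. (With an error $O(1/\ln N)$, the resulting entropy inequality also follows from Ref. [20].)

* In case (a), moving one particle changes $X$ by at most 1 if the later permutations and removal attempts are kept fixed. So $p$ satisfies the hypothesis of Lemma 3(a), and Lemma 2 gives the claim.
* In cases (b) and (c) we have $\kappa\ge\omega\chi$, because in case (c) $p$ is constant on bundles. If $\chi\le\frac12$, then $\ln[(1+v_0)/(1+v)]\le2\chi\le2\kappa/\omega$. If $\chi>\frac12$, then $\kappa\ge\omega/2$, and Pinsker's inequality gives $\kappa\ge2\chi v_0\ge v_0$. Hence $\ln(1+v_0)\le\ln(1+\kappa)\le(2\kappa/\omega)\ln(1+\omega/2)$. Lemma 2 again gives the claim.

At an attenuator, the conditional relative entropy is exactly the cost of the conditional mean occupations. Averaging over histories and using convexity of the costs, we find $\mathrm{KL}\ge(1-\epsilon/2)K(f)$. Then (5.2) is at most
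$$(1-\epsilon/2)\,\mathcal F\bigl(\lambda/(1-\epsilon/2)\bigr)\le\mathcal F((1+\epsilon)\lambda).\qquad∎$$

## VI. Singular value density

### A. Fixed scale

The slope of $\mathcal F$ is at most $M$ in modulus, so the bounds in (2.5) differ by at most $2\epsilon M|\lambda|$. Take any sequence of networks with $N\to\infty$ for which $M^{-1}[\mathcal F(\lambda)+\lambda\bar T]$ converges on an interval of $\lambda$. The empirical distribution of the $T_j$ then converges in probability. Indeed, a probability measure on $[0,1]$ is determined by the averages of $\ln(1+zx)$ on an interval of $z$.

As a check, take the model of Ref. [1] with $\delta N=1$. Equation (3.1) gives
$$\mathbb E\det(1+zT)=\sum_kz^k\binom Nk(1-k/N)^{L+1}.$$
At fixed $z>0$, Theorem 1(a) shows that $\ln\det(1+zT)$ is within $O(1)$ of the logarithm of this sum, in probability and uniformly in $L$. For $L/N\to\tau$ the dominant term has $k=uN$, with $z=ue^{\tau/(1-u)}/(1-u)$. This is the $S$-transform relation found in Ref. [5].

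### B. Lyapunov spectrum

Repeat a network $L$ times, with independent gates. The exponents $\gamma_j=-\lim_{L\to\infty}L^{-1}\ln T_j\in[0,\infty]$ exist almost surely and are deterministic, by the Furstenberg–Kesten theorem [21] applied to exterior powers.

A *circulation* is a flow through one period that starts from an arbitrary vector in $[0,1]^M$ and returns to it. Nothing is lost, so an attenuator costs $f_i\ln(1/t)$. Let $I(k)$ be the least cost of a circulation with $\sum_if_i=k$, and $+\infty$ if there is none.

**Theorem 2.** *Let $\epsilon<1$ be as in Theorem 1(b), or as in (c) if the repeated networks have width $W$. For $k=1,\dots,M$,*
$$I\!\left(\frac k{1+\epsilon}\right)\le\gamma_1+\dots+\gamma_k\le I\!\left(\frac k{1-\epsilon}\right).\tag{6.1}$$

*Proof.* Put an attenuator with $t=\frac12$ in front of every mode, which leaves the exponents unchanged. For $\gamma>0$ we have
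$$\lim_{L\to\infty}L^{-1}\max_f[\gamma L|f|-K(f)]=\max_k[\gamma k-I(k)]\equiv I^*(\gamma).$$

For the lower bound, the added attenuators reach any circulation at a cost independent of $L$. For the upper bound, average a maximizing flow over the $L$ periods. The average has cost at most $K/L$ and total at least $|f|$, and its initial and final values differ by at most $1/L$. Every limit point is a circulation, and the cost is lower semicontinuous.

Equation (2.5) with $\lambda=\gamma L$ now gives
$$I^*((1-\epsilon)\gamma)\le\sum_j(\gamma-\gamma_j)_+\le I^*((1+\epsilon)\gamma).\tag{6.2}$$
Since $I$ is convex, nondecreasing and lower semicontinuous, the Legendre transform of (6.2) is (6.1). ∎

To test rate (b), take one unitary gate on $N$ modes and truncate all but one of them. Then $\gamma_1=\ln N+\gamma_{\rm Euler}+o(1)$, while $I(k)=NH(k/N)-H(k)=k\ln N+1+o(1)$ for $k\to1$. So (6.1) requires $\epsilon\ln N\ge1-\gamma_{\rm Euler}-o(1)$.

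### C. Chain with absorbing ends

Take sites $0,\dots,\ell$ with $W$ modes each. A period consists of gates on the even bonds and then on the odd bonds. Both end sites are truncated after each layer.

**Corollary.** *Let $W,\ell\to\infty$ at arbitrary relative rates. The fraction of exponents with $\ell^2\gamma_j\le g$ tends to zero for $g\le\pi^2$. For $g>\pi^2$ it tends to*
$$1-\frac{\mathsf E(s)}{\mathsf K(s)},\qquad\text{where }g=4\mathsf K(s)^2,\tag{6.3}$$
*and $\mathsf K,\mathsf E$ are the complete elliptic integrals of modulus $s$.*

*Proof.* By convexity we may take the circulation constant within each site. Conservation at the gates and the absorbing ends make it independent of time. Write it as $f_j=\sin^2\theta_j$, with $0\le\theta_j\le\pi/2$ and $\theta_0=\theta_\ell=0$. Its cost is
$$W\sum_j\bigl[2H\bigl(\tfrac12f_j+\tfrac12f_{j+1}\bigr)-H(f_j)-H(f_{j+1})\bigr].$$
The ratio of the bracket to $(\theta_{j+1}-\theta_j)^2$ lies between two positive constants. It tends to 1 for small differences, uniformly away from $\theta=0$ and $\pi/2$.

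Linear interpolations of the maximizers are therefore bounded in $H^1(0,1)$. Use lower semicontinuity on the set where a limit satisfies $0<\theta<\pi/2$; elsewhere $\theta'=0$ almost everywhere. Smooth trial functions give the opposite bound, so
$$\frac\ell WI^*(g/\ell^2)\to\max_{\theta(0)=\theta(1)=0}\int_0^1(g\sin^2\theta-\theta'^2)\,dx.$$

The maximizer solves $\theta''+g\sin\theta\cos\theta=0$. It vanishes for $g\le\pi^2$. Otherwise it is the unique nonzero solution with values in $[0,\pi/2]$, namely $\sin\theta=s\,\mathrm{sn}(\sqrt g\,x,s)$ with $\sqrt g=2\mathsf K(s)$. By (6.2) and convexity, the limiting fraction is the $g$-derivative of the maximum. This equals $\int_0^1\sin^2\theta\,dx=1-\mathsf E/\mathsf K$. ∎

## VII. Entropy

### A. Universal logarithmic law

We turn to $\mathcal S=-\operatorname{Tr}\rho\ln\rho$ for $\rho=T/\operatorname{Tr}T$. Consider a network of layers. Each layer partitions the modes into gates $g$ of sizes $d_g\ge N$, and between layers $l$ and $l+1$ mode $i$ meets an attenuator $t_{l,i}$. A single classical particle moves between gates with the transfer matrices
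$$R_l(g,g')=\frac1{d_g}\sum_{i\in S_g\cap S_{g'}}t_{l,i}.$$

We call a sequence of such networks *uniformly connected* if, for a fixed integer $r$ and a fixed $c>0$:

* $M\le rN$;
* all row and column sums of every $R_l$ are at least $c$;
* all entries of every product of $r$ consecutive $R_l$ are at least $c$.

Periodicity is not assumed.

A *line* $i$ is a mode as it leaves a gate $g$. Its attenuation is $t_i$ and its next gate is $g'(i)$. Start one particle on a uniformly chosen mode and condition it to survive. Let $\pi_g$ and $\pi_i$ be the probabilities that it visits gate $g$ and line $i$. Define
$$\hat\pi_i=\pi_i-\frac{\pi_g}{d_g},\qquad\frac1\xi=\sum_{\text{all lines}}\hat\pi_i^2.\tag{7.1}$$

**Theorem 3.** *For a uniformly connected sequence with $\xi\to\infty$ and $\xi/N\to0$,*
$$\mathcal S-\ln\xi\to1-\gamma_{\rm Euler}\quad\text{in probability.}\tag{7.2}$$

For $\delta N\le N/2$, the model of Ref. [1] is of this form after adding a gate at each end. It has $1/\xi=(L+1)\delta N/[N(N-\delta N)]$. For $\delta N\ll N$ this gives $\xi\simeq N/\tau$, and the hypothesis becomes $1\ll\tau\ll N$.

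In the proof, $A$ denotes constants depending only on $r$ and $c$. Let $b_g$ be the survival probability from gate $g$. Uniform connectivity makes the $b_g$ in equal or adjacent layers comparable, and likewise the mean numbers of particles arriving at the gates of a layer. Hence
$$\pi_g\ge1/A,\qquad\pi_i=\frac{\pi_g\,t_i\,b_{g'(i)}}{d_g\,b_g}\le\frac AN.\tag{7.3}$$
After the last layer, $t_i$ and $b_{g'(i)}$ are read as 1. We set $k_1=\lfloor c_1N\rfloor$, for a sufficiently small constant $c_1$.

### B. Lower bound on the determinant

Put an attenuator $t_0$ in front of every mode and apply (5.1) with $e^\lambda=z/t_0$. Use the flow that drops to $k\pi_g/d_g$ at these attenuators and equals $k\pi_i$ on every line, for real $0<k\le k_1$. In the limit $t_0\to0$,
$$\lambda|f|-K\to k\ln z+\sum_{\rm inputs}H(f_i)+\sum_{\rm lines}f_i\ln t_i-\sum_g\kappa_g.$$

We use $H(f)\ge f\ln(e/f)-f^2$. Taylor expansion of $(1-f)\ln(1-f)$ also gives
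$$\frac12\sum_i(f_i-n)^2\le\kappa-\sum_if_i\ln\frac{f_i}n\le\frac{\sum_i(f_i-n)^2}{2(1-\max_if_i)}.\tag{7.4}$$
A path has conditional probability $\bar T^{-1}\prod(t_i/d_g)$, so the logarithmic terms add up to $k\ln(ez\bar T/k)$. By (7.3), $\chi_g\le Ak\sum_{i\in g}\hat\pi_i^2\le\frac12$. We conclude that
$$-\frac1\alpha\ln\mathbb E\det(1+zT)^{-\alpha}\ge k\ln\frac{ez\bar T}k-\frac{k^2}{2\xi}-A\left(\frac{k^2}N+\frac{k^3}{N\xi}+\frac k\xi\right).\tag{7.5}$$

### C. Upper bound on its coefficients

Let $\mathsf e_k$ denote the elementary symmetric polynomials. We show that for integers $k\le k_1$,
$$\mathbb E\,\mathsf e_k(T)\le\frac{\bar T^k}{k!}\exp\left[-\frac{k^2}{2\xi}+A\left(\frac{k^3}{N\xi}+\frac k\xi\right)\right].\tag{7.6}$$

Put $y_i=k\hat\pi_i$. Then $|y_i|\le1$, and the $y_i$ sum to zero at each gate. Starting from $x_i=1$ after the last layer, define backwards
$$\tilde b_g=\frac1{d_g}\sum_{i\in g}x_ie^{-y_i},\qquad x_i=t_i\tilde b_{g'(i)}.$$
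The bounded factors $e^{-y_i}$ preserve the comparability of values within a layer. So $x_i\le A\bar x$, where $\bar x$ is the mean over the gate. Let $V_g$ be the variance of $x_i/\bar x$ over the gate.

For $1\le m\le k$ choose $p_i=\theta x_i/(1+\theta x_i)$ with sum $m$. Then $\theta\bar x\le2m/d_g$ and $p_i\le\frac12$. This gives $v\ge m/2$ and $v_0-v\le4m^2V_g/d_g$. We have
$$\ln\frac{\mathsf e_m(x)}{\binom{d_g}m}=\sum_ip_i\ln x_i-\kappa(p)+\ln\frac{P_p}{P_n}\le m\ln\tilde b_g+\frac12\sum_{i\in g}y_i^2+\frac{AkV_g}N.$$
The equality follows from the definition of $p$. The inequality uses Lemma 2, the left side of (7.4), the bound $\frac12\sum(p_i-n)^2\ge\sum p_iy_i-\frac12\sum y_i^2$, and Jensen's inequality. It also holds for $m=0$.

Now follow $\sum_{|I|=k}\prod_{i\in I}x_i\;\mathbb E\det T_{II}$ backwards through the network. By Sec. III A, a gate replaces a product of $m$ of its $x_i$ by $\mathsf e_m(x)/\binom{d_g}m$. At the input we use $\mathsf e_k(x)\le(\sum x_i)^k/k!$. With $h_g=\tilde b_g/b_g$ and $\bar h_l=\sum_{g\in l}\pi_gh_g$, the result is
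$$\mathbb E\,\mathsf e_k(T)\le\frac{(\bar T\bar h_1)^k}{k!}\exp\Bigl[\frac{k^2}{2\xi}+\frac{Ak}N\sum_gV_g\Bigr].\tag{7.7}$$

It remains to estimate $\bar h_1$ and $V_g$. Let $\Delta_l\le A$ be the oscillation of $\ln h_g$ in layer $l$. Let $a_l^2=\sum_{i\in l}\pi_iy_i^2$, so that $\sum_la_l^2\le Ak^2/(N\xi)$. The recursion
$$h_g=\sum_{i\in g}\frac{\pi_i}{\pi_g}\,e^{-y_i}h_{g'(i)}$$
is a Markov average up to a factor $e^{O(a_l)}$. Products of $r$ consecutive Markov matrices in this recursion have entries bounded below. By Birkhoff's theorem [22], they contract the oscillation of the logarithm by a fixed factor $\vartheta<1$. Thus
$$\Delta_l\le\vartheta\Delta_{l+r}+A(a_l+\dots+a_{l+r-1}),$$
where terms beyond the last layer vanish. It follows that $\sum\Delta_l^2\le A\sum a_l^2$. Finally,
$$\frac{\bar h_l}{\bar h_{l+1}}=1-\sum_{i\in l}\pi_iy_i+O(a_l^2+a_l\Delta_{l+1}),\qquad V_g\le A\Bigl(N\sum_{i\in g}\hat\pi_i^2+\Delta_{l+1}^2\Bigr).$$
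Since $\sum\pi_iy_i=k/\xi$, we get $\ln\bar h_1\le-k/\xi+Ak^2/(N\xi)$ and $\sum V_g\le AN/\xi$. Substitution in (7.7) proves (7.6).

### D. Proof of Theorem 3

Define $\varphi(\zeta)=\xi^{-1}\ln\det(1+\zeta\xi T/\bar T)$ and $m_1=\operatorname{Tr}T/\bar T$. From
$$-x\ln x=\int_0^\infty[\ln(1+\zeta x)-x\ln(1+\zeta)]\frac{d\zeta}{\zeta^2}$$
we obtain
$$\mathcal S=\ln(\xi m_1)+\frac1{m_1}\int_0^\infty[\varphi(\zeta)-m_1\ln(1+\zeta)]\frac{d\zeta}{\zeta^2}.\tag{7.8}$$

With probability $1-O(1/\xi)$, we have $\mathsf e_k(T)\le\xi k^2\,\mathbb E\,\mathsf e_k(T)$ for all $k\ge1$. On this event (7.6) implies
$$k!\,\mathsf e_k(T)\le\bar T^k\exp[A\xi-k^2/(A\xi)]\tag{7.9}$$
for $k\le k_1$. The bound extends to all $k\le M$, because $(k!\,\mathsf e_k)^{1/k}$ is nonincreasing by Newton's inequalities, $k_1\gg\xi$, and $M\le rN$.

So only terms with $k=O(\xi)$ matter in $\det(1+zT)=\sum z^k\mathsf e_k$ at fixed $\zeta$. For these, (7.5) and (7.6) match. Hence, in probability,
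$$\varphi(\zeta)\to\Omega(\zeta)=\max_{u>0}\bigl[u\ln(e\zeta/u)-\tfrac12u^2\bigr].\tag{7.10}$$
By monotonicity the convergence is uniform on compact intervals. We also have $m_1\ge\varphi(\zeta)/\zeta$, $\Omega'(0)=1$ and $\mathbb Em_1=1$. Together these give $m_1\to1$ in probability.

The two ends of the integral (7.8) are controlled as follows.

* For $\zeta\ge1$, (7.9) gives $\varphi(\zeta)\le A(1+\ln^2\zeta)$.
* For $1/\xi\le\zeta\le1$, the quantity $\zeta m_1-\varphi(\zeta)$ is nonnegative. Its mean is at most $A\zeta^2$, by (7.5) with $k=\zeta\xi$ and Jensen's inequality.
* At $\zeta=1/\xi$ the last bound reads $\mathbb E\sum_j[T_j/\bar T-\ln(1+T_j/\bar T)]\le A/\xi$. So $\sum_j(T_j/\bar T)^2\to0$ in probability. Half of this sum bounds $\int_0^{1/\xi}[\zeta m_1-\varphi]\zeta^{-2}d\zeta$.

We may therefore pass to the limit in (7.8). The maximizer in (7.10) satisfies $\zeta=ue^u$, and $\Omega'(\zeta)=e^{-u}$. Integration by parts gives
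$$\int_0^\infty[\Omega(\zeta)-\ln(1+\zeta)]\frac{d\zeta}{\zeta^2}=\lim_{\delta\to0}\left[\int_\delta^\infty e^{-u}\Bigl(1+\frac1u\Bigr)du+\ln\delta\right]=1-\gamma_{\rm Euler}.\qquad∎$$

## VIII. Conclusion

The singular values of a network of large Haar gates are governed by the convex problem (2.3), whatever its depth and geometry. The error does not accumulate because each gate's correction is a small fraction of that gate's cost, and vanishes when the flow leaves the gate uniformly. Geometry shapes the Lyapunov spectrum, as Eq. (6.3) illustrates. In the window of Theorem 3 it enters the entropy only through the number $\xi$.

Three restrictions remain. The bounds close only for large gates, although (5.1) holds for gates of any size. The gates act on subsets of modes rather than on tensor factors, and the network has no feedback loops. Finally, the measurement record is prescribed, so outcomes weighted by the Born rule are not covered.
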